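# Surjectivity of the Sum of the Graphs without Type (D) and Quasi-Reflexivity

Claude

*Autonomous unpublished manuscript*

Let $S$ be a maximal monotone operator of type (D) on a Banach space $X$, let $J$ be the duality mapping, and let $\widetilde S,\widetilde J$ be their Gossez extensions. It is known that the sum of the graphs of $\widetilde S$ and $-\widetilde J$ covers $X\times X^*$. We study what remains of this result without type (D). The norm closure of the sum covers $X\times X^*$, for every maximal monotone operator and every equivalent norm, if and only if $X$ is quasi-reflexive. On $\ell^1$ with its usual norm, this property fails for a bounded skew linear operator plus a constant. Moreover, whenever $\dim X^{**}/X\ge2$, the sum itself misses the origin for some equivalent norm and some maximal monotone operator.

*Keywords:* Monotone operator, Gossez extension, type (D), duality mapping, quasi-reflexive space

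*2020 Mathematics Subject Classification:* 47H05, 46B10, 47N10

## 1. Introduction

Rockafellar's surjectivity theorem [13], in the form given by Simons [14], states that $\mathcal G(S)+\mathcal G(-J)=X\times X^*$ for every maximal monotone operator $S$ on a reflexive Banach space $X$. Here $\mathcal G$ denotes the graph and $J$ the duality mapping. Martínez-Legaz [10] replaced $J$ by more general operators, and Rocco and Martínez-Legaz [12] carried his theorem over to nonreflexive spaces. They use Gossez's extension [4], defined by

$$\mathcal G(\widetilde S)=\{(x^{**},x^*)\in X^{**}\times X^*:\ \langle x^{**}-y,x^*-y^*\rangle\ge0\ \ \forall(y,y^*)\in\mathcal G(S)\}.$$

For $S$ maximal monotone of type (D), [12, Corollary 3.4] gives

$$X\times X^*\subseteq\mathcal G(\widetilde S)+\mathcal G(-\widetilde J).\tag{1}$$

At the origin, (1) is Simons' theorem that some $(x^{**},x^*)\in\mathcal G(\widetilde S)$ satisfies $-x^{**}\in J_{X^*}(x^*)$. This is [12, Corollary 3.11], whose proof answered a question of Simons and Zălinescu [16].

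For the operators themselves, the role of type (D) is understood. Gossez [5] showed that a coercive maximal monotone operator need not have dense range. Marques Alves and Svaiter [8, 9] proved that a maximal monotone $S$ is of type (D) exactly when $S(\cdot+w)+J$ has dense range for all $w\in X$; see also [15]. Operators not of type (D) exist on many spaces, including the James space [1], and even Rockafellar's sum theorem can fail in nonreflexive spaces [17].

These results do not decide whether (1) needs type (D). Without that hypothesis, $\mathcal G(\widetilde S)$ contains points that cannot be approximated from $\mathcal G(S)$ in Gossez's sense, and a counterexample must exclude them too. We know of no earlier counterexample to (1), and hence none to the weaker inclusion

$$X\times X^*\subseteq\operatorname{cl}\big(\mathcal G(\widetilde S)+\mathcal G(-\widetilde J)\big),\tag{2}$$

where the closure is taken in the norm of $X^{**}\times X^*$.

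The answer depends on the dimension of $X^{**}/X$. Recall that $X$ is quasi-reflexive when this dimension is finite.

First, in a quasi-reflexive space, (2) holds for every monotone operator (Theorem 3.3). Here $J$ may be replaced by $\partial f$, for any convex $f$ such that $f$ and $f^*$ are bounded on bounded sets.

Second, every other Banach space has an equivalent norm and a maximal monotone operator for which (2) fails at the origin (Theorem 5.2). On $\ell^1$ no renorming is needed, and the operator can be taken continuous and affine.

Third, the closure in (2) cannot be dropped. Whenever $\dim X^{**}/X\ge2$, Simons' theorem fails for some equivalent norm and some maximal monotone operator (Theorem 5.4). We do not settle whether (1) always holds when $\dim X^{**}/X=1$.

Section 2 contains the preliminaries. The positive result is proved in Section 3, by combining convex duality with Brouwer's theorem in $X^{**}/X$. Section 4 constructs two skew kernels without finitely additive equilibria, and Section 5 turns them into monotone operators.

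## 2. Notation and preliminary results

All spaces are real, and $X$ is identified with its image in $X^{**}$. Put $Z=X^{**}\times X^*$, with the norm $\|(z,a)\|=\|z\|+\|a\|$, and $Z_0=X\times X^*$. For $q=(z,a)$ and $q'=(z',a')$ in $Z$, let

$$\pi(q)=\langle z,a\rangle,\qquad[q,q']=\langle z,a'\rangle+\langle z',a\rangle,\qquad\theta q=z+X\in X^{**}/X.$$

Thus $\pi(q-q')=\pi(q)+\pi(q')-[q,q']$. For $A\subseteq Z$ we write $A^\perp=\{q\in Z:[q,p]=0\ \forall p\in A\}$.

If $f$ is proper, convex and lower semicontinuous, then by [12, Lemma 2.7]

$$\mathcal G(\widetilde{\partial f})=\{(z,a)\in Z:z\in\partial f^*(a)\}.\tag{3}$$

In particular, $(z,a)\in\mathcal G(\widetilde J)$ means that $\langle z,a\rangle=\|z\|^2=\|a\|^2$.

A nonempty set $N\subseteq Z_0$ is *antimonotone* if $\pi(p-p')\le0$ for all $p,p'\in N$. We then put

$$\widetilde N=\{q\in Z:\pi(q-p)\le0\ \ \forall p\in N\}.$$

**Remark 2.1.** Fix $(w,w^*)\in Z_0$. The formula

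$$N=\{(w-x,x^*-w^*):(x,x^*)\in\mathcal G(S)\}$$

gives a bijection between monotone operators $S$ with nonempty graph and antimonotone sets. Moreover, $(z,a)\in\widetilde N$ if and only if $(w-z,w^*+a)\in\mathcal G(\widetilde S)$.

Hence $(w,w^*)$ belongs to $\mathcal G(\widetilde S)+\mathcal G(-\widetilde T)$ exactly when $\widetilde N$ meets $\mathcal G(\widetilde T)$. It belongs to the closure of that sum exactly when these two sets are at distance zero. Since enlarging $S$ makes $\widetilde S$ smaller, every maximal monotone extension of a counterexample to (1) or (2) is again a counterexample.

We will use Helly's lemma in the following form. If $E$ is a Banach space, $e^{**}\in E^{**}$ and $\Gamma\subseteq E^*$ is finite, then some $e\in E$ with $\|e\|\le2\|e^{**}\|$ agrees with $e^{**}$ on $\Gamma$. We also need a theorem of Lin and Sternfeld.

**Theorem 2.2 ([7]).** *Let $C$ be a bounded closed convex subset of a Banach space. If $C$ is not compact, there is a Lipschitz map $\Phi:C\to C$ with $\inf_{\xi\in C}\|\Phi\xi-\xi\|>0$.*

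The next lemma is a version with several rows of James' triangular criterion [6]. Systems of this kind occur in the work of Davis and Johnson [2]. We include a proof of the form that we need.

**Lemma 2.3.** *Let either $K=\{0,1,2,\dots\}$ and $\dim X^{**}/X=\infty$, or $K=\{0,1\}$ and $\dim X^{**}/X\ge2$. There are bounded families $u_{k,n}\in X$ and $v_{k,n}\in X^*$, with $k\in K$ and $n\ge1$, such that*

$$\langle u_{k,n},v_{l,m}\rangle=\delta_{kl}\,1_{m\le n}.\tag{4}$$

*If $K=\{0,1\}$, they can be chosen so that, with $u_{k,0}=0$,*

$$\Pi_nx:=\sum_{k\in K}\sum_{m\le n}\langle x,v_{k,m}\rangle(u_{k,m}-u_{k,m-1})\to x\quad\text{and}\quad\langle x,v_{k,n}\rangle\to0$$

*for every $x$ in the closed linear span $Y$ of the $u_{k,n}$.*

**Proof.** A bounded biorthogonal system in $X^{**}/X$ yields bounded families $z_k\in X^{**}$ and $\omega_k\in X^{***}$ with $\omega_k|_X=0$ and $\omega_l(z_k)=\delta_{kl}$. Enumerate the pairs $(k,n)$ so that $(k,n)$ precedes $(k,n+1)$. At the step $(k,n)$, apply Helly's lemma as follows.

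- If $n=1$, adjust $z_k$ by subtracting an element of $X$, so that it vanishes on all the $v$'s already chosen. This at most triples its norm and preserves the numbers $\omega_l(z_k)$.
- Choose $v_{k,n}$ agreeing with $\omega_k$ on all earlier $u$'s and on all the $z_l$ adjusted so far.
- Choose $u_{k,n}$ agreeing with $z_k$ on $v_{k,n}$ and on all earlier $v$'s.

Then $\langle z_k,v_{l,m}\rangle=\delta_{kl}$ for all indices. So $\langle u_{k,n},v_{l,m}\rangle$ is $0$ if $(l,m)$ comes after $(k,n)$, and $\delta_{kl}$ otherwise. This proves (4).

If $K=\{0,1\}$, enumerate by increasing $n$. After level $n$, choose a finite subset $\Gamma_n$ of the unit ball of $X^*$ such that $\|x\|\le2\max_{a\in\Gamma_n}|\langle x,a\rangle|$ on the span of the $u_{k,m}$ with $m\le n$. Require every later $u_{k,m}$ to agree with $z_k$ on $\Gamma_n$ as well.

For $x$ in the span of all the $u$'s, the set $\Gamma_n$ then annihilates $x-\Pi_{n+1}x$. Hence

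$$\|\Pi_nx\|\le2\big(\|x\|+\|\Pi_{n+1}x-\Pi_nx\|\big)\le C\|x\|,$$

with $C$ independent of $n$ and $x$. Both limits hold on this span, and they extend to $Y$ by these uniform bounds and the boundedness of the $v$'s. □

## 3. The sum of the graphs in quasi-reflexive spaces

Throughout this section $X$ is quasi-reflexive. We give $F=X^{**}/X$ an inner product $(\cdot|\cdot)$ whose norm $|\cdot|$ dominates the quotient norm. Since $X^{***}$ is the direct sum of $X^*$ and the annihilator of $X$, every $\phi\in Z^*$ has a unique decomposition

$$\phi(q)=[q,u]+(\theta q|\sigma),\qquad u\in Z,\ \sigma\in F.\tag{5}$$

Let $f:X\to\mathbb R$ be convex, with $f$ and $f^*$ bounded on bounded sets. Put

$$k(z,a)=f^{**}(z)+f^*(a),\qquad\gamma=k-\pi\ge0.$$

The convex function $k$ is bounded on bounded sets, by Goldstine's theorem, and so it is Lipschitz on them. The two boundedness assumptions also give $k(q)/\|q\|\to\infty$ as $\|q\|\to\infty$.

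Fix an antimonotone set $N$ and a point $p_0\in N$, and let $m_0(q)=\pi(p_0)-[q,p_0]$. Choose $R>0$ with $k+m_0\ge\|\cdot\|+1-R$. Let $L\ge1+\|p_0\|$ be a Lipschitz constant for $k$ on the ball of radius $R+1$, and set

$$\hat k(q)=\inf_{q'\in Z}\{k(q')+L\|q-q'\|\}.$$

This function is convex and is the largest $L$-Lipschitz minorant of $k$. Subgradients of $k$ at points of the ball of radius $R$ have norm at most $L$. Therefore

$$\hat k(q)=k(q)\ \text{ if }\|q\|\le R,\qquad\hat k(q)+m_0(q)>1\ \text{ if }\|q\|>R.\tag{6}$$

**Lemma 3.1.** *For all $u\in Z$, $\lambda\in[0,1]$ and $y\in F$,*

$$\inf_{\theta q=y}\{\hat k(q)-[q,u]\}\le-\pi(u)+6L\,|y-\lambda\theta u|.$$

**Proof.** Write $u=(\bar z,\bar a)$. For every $z\in X^{**}$,

$$\inf_{a\in X^*}\{k(z,a)-[(z,a),u]\}=f^{**}(z)-\langle z,\bar a\rangle-f^{**}(\bar z).$$

At $z=\bar z$ the right side is $-\pi(u)$. Its infimum over $z\in X$ is $-f^*(\bar a)-f^{**}(\bar z)\le-\pi(u)$. By convexity and $\hat k\le k$, the assertion holds for $y=\lambda\theta u$.

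In general, Helly's lemma gives a representative $z'$ of $y-\lambda\theta u$ with $\langle z',\bar a\rangle=0$ and $\|z'\|\le6|y-\lambda\theta u|$. Adding $(z',0)$ to $q$ preserves $[q,u]$ and increases $\hat k(q)$ by at most $L\|z'\|$. □

The following lemma is the main step. We enlarge $N$ inside $Z$, allowing antimonotonicity to fail by a quadratic term in $\theta$. The fixed point argument with a partition of unity follows the pattern of the usual proof of the Debrunner–Flor theorem [3].

**Lemma 3.2.** *For every $\varepsilon\in\,]0,1]$ there is $q\in Z$ such that $\gamma(q)\le\varepsilon$ and $\gamma(q)+\pi(q-p)\le\varepsilon$ for all $p\in N$.*

**Proof.** Put $\delta=\varepsilon/(12L)^2$ and $\Lambda=1/(4\delta)$. By Zorn's lemma, there is a maximal subset $M$ of $\{q\in Z:\|q\|\le R\}$ satisfying

$$\pi(q-p)\le\varepsilon,\qquad\pi(q-q')\le\varepsilon+\Lambda|\theta q-\theta q'|^2\qquad(q,q'\in M,\ p\in N).\tag{7}$$

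To a tuple $c=(r,\phi,s,b,v)\in\mathbb R\times Z^*\times\mathbb R\times F\times\mathbb R$ we associate the functions

$$V_c(y)=v-2(b|y)+s|y|^2,\qquad c(q,y)=r-\phi(q)-\Lambda V_c(y).$$

Call $c$ *elementary* if

$$c=(r,[\cdot,p],s,\theta p,|\theta p|^2)\quad\text{with }r\le\pi(p),$$

where either $p\in N$ and $s=0$, or $p\in M$ and $s=1$. In both cases $V_c(y)=s|y-\theta p|^2$.

Let $\mathcal C$ be the closed convex hull of the elementary tuples, $Z^*$ carrying its weak* topology. On $\mathcal C$ we have $0\le s\le1$ and $V_c\ge0$, and $(s,b,v)$ stays in a compact set. Define

$$h(q,y)=\sup_{c\in\mathcal C}c(q,y).$$

The supremum may be restricted to elementary tuples. Thus $h(q,y)\ge m_0(q)$ and $h(p_0,y)\le\varepsilon-\pi(p_0)$.

*Step 1. If $c\in\mathcal C$ and $\phi$ is decomposed as in (5), then*

$$r\le\pi(u)+\tfrac12(\theta u+b|\sigma)+\tfrac\varepsilon2+\Lambda(sv-|b|^2).\tag{8}$$

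Let $c$ and $c'$ be elementary, with $c$ associated with the point $p$. By (7) and the antimonotonicity of $N$,

$$r+r'\le\phi'(p)+\varepsilon+\Lambda\big(sv'+s'v-2(b|b')\big).$$

Both sides are continuous and affine in $c'$, so the inequality holds for all $c'\in\mathcal C$. Fix such a $c'$ and decompose $\phi'$ by (5). Then $\phi'(p)=\phi(u')+(b|\sigma')$. After this substitution both sides are continuous and affine in $c$, so the inequality holds for all $c\in\mathcal C$. Taking $c=c'$ and using $\phi(u)=2\pi(u)+(\theta u|\sigma)$ gives (8).

*Step 2. For $c\in\mathcal C$, put $y(c)=\theta u/(2-s)+\delta\sigma$. Then, at $y=y(c)$,*

$$\inf_{\theta q=y}\{\hat k(q)+c(q,y)\}\le\tfrac34\varepsilon.\tag{9}$$

Let $e=b-sy$. Direct computation gives

$$sv-|b|^2=sV_c(y)-|e|^2,\qquad\theta u+b-2y=e-(2-s)\delta\sigma.$$

Apply Lemma 3.1 with $\lambda=1/(2-s)$, and then (8). The left side of (9) is at most

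$$\begin{aligned}
&-\pi(u)+6L\delta|\sigma|+r-(y|\sigma)-\Lambda V_c(y)\\
&\qquad\le\tfrac\varepsilon2+6L\delta|\sigma|+\tfrac12(e|\sigma)-\tfrac\delta2|\sigma|^2-\Lambda|e|^2\\
&\qquad=\tfrac\varepsilon2+\big(6L\delta|\sigma|-\tfrac\delta4|\sigma|^2\big)-\Lambda|e-\delta\sigma|^2\\
&\qquad\le\tfrac\varepsilon2+36L^2\delta=\tfrac34\varepsilon.
\end{aligned}$$

*Step 3. There is $q\in Z$ with $\hat k(q)+h(q,\theta q)\le\varepsilon$.*

Suppose not. Say that $c\in\mathcal C$ *excludes* $y\in F$ if $\hat k(q)+c(q,y)\ge\frac78\varepsilon$ whenever $\theta q=y$. The tuples that exclude a given $y$ form a convex set.

Fix $y\in F$. Since $M$ is bounded, there is $D>0$ such that $h(q,\theta q)\le h(q,y)+D|\theta q-y|$ for $\|q\|\le R$. Using (6) for the remaining $q$, we obtain

$$\hat k(q)+D|\theta q-y|+h(q,y)\ge\varepsilon\qquad\forall q\in Z.$$

The first two terms are continuous and convex, and $h(\cdot,y)$ is proper and convex. By the sandwich theorem, the inequality remains true with $h(\cdot,y)$ replaced by one of its continuous affine minorants.

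This minorant equals $c(\cdot,y)$ for some $c\in\mathcal C$. Indeed, consider the set

$$\{(r-\Lambda V_c(y),\phi):c\in\mathcal C\}\subseteq\mathbb R\times Z^*.$$

It is convex and stable under decreasing the first coordinate. It is weak* closed, because $(s,b,v)$ ranges in a compact set. By the Fenchel–Moreau theorem, it therefore contains every pair $(\alpha,\phi)$ with $\alpha-\phi\le h(\cdot,y)$.

For this $c$, and for $\theta q=y'$, we have

$$\hat k(q)+c(q,y')\ge\varepsilon-D|y'-y|-\Lambda|V_c(y')-V_c(y)|.$$

So $c$ excludes all points of a neighborhood of $y$. Also, by (6), the tuple $(\pi(p_0),[\cdot,p_0],0,0,0)$ excludes all points outside a compact subset of $F$.

A finite partition of unity now gives $c_y=\sum_j\chi_j(y)c_j\in\mathcal C$, with continuous weights $\chi_j$, such that $c_y$ excludes $y$ for every $y\in F$. The map $y\mapsto y(c_y)$ is continuous and has bounded range. By Brouwer's theorem it has a fixed point, which contradicts (9).

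*Step 4.* Let $q$ be given by Step 3. By (6), $\|q\|\le R$ and $\hat k(q)=\gamma(q)+\pi(q)$. The elementary tuples give

$$\begin{aligned}\gamma(q)+\pi(q-p)&\le\varepsilon&&(p\in N),\\ \gamma(q)+\pi(q-p)&\le\varepsilon+\Lambda|\theta q-\theta p|^2&&(p\in M).\end{aligned}$$

As $\gamma\ge0$, the set $M\cup\{q\}$ satisfies (7). Hence $q\in M$, and the choice $p=q$ yields $\gamma(q)\le\varepsilon$. □

**Theorem 3.3.** *Let $X$ be quasi-reflexive and $S:X\rightrightarrows X^*$ be monotone. Let $f:X\to\mathbb R$ be convex, with $f$ and $f^*$ bounded on bounded sets. Then, for all $(w,w^*)\in X\times X^*$ and $\varepsilon>0$, there is $(z,a)\in X^{**}\times X^*$ such that*

$$(w-z,w^*+a)\in\mathcal G(\widetilde S)\quad\text{and}\quad f^{**}(z)+f^*(a)\le\langle z,a\rangle+\varepsilon.$$

*Consequently,*

$$X\times X^*\subseteq\operatorname{cl}\big(\mathcal G(\widetilde S)+\mathcal G(-\widetilde{\partial f})\big).$$

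**Proof.** We may assume that $\mathcal G(S)\ne\emptyset$ and $\varepsilon\le1$. Take $N$ as in Remark 2.1 and put

$$\psi(q)=\sup_{p\in N}\{\pi(p)-[q,p]\},$$

so that $\widetilde N=\{\pi+\psi\le0\}$. We need a point of $\widetilde N$ at which $\gamma\le\varepsilon$.

The convex function $k+\psi$ has bounded sublevel sets and is lower semicontinuous for $\sigma(X^{**},X^*)\times\sigma(X^*,X)$. By Lemma 3.2 its infimum is at most $0$. Weak* compactness gives $q_0$ with $(k+\psi)(q_0)\le0$, and then $q_0\in\widetilde N$. If $\gamma(q_0)\le\varepsilon$, this point will do.

Otherwise, let $q_1$ be given by Lemma 3.2, so that $\gamma(q_1)\le\varepsilon$ and $(k+\psi)(q_1)\le\varepsilon$. Some $q$ on the segment joining $q_0$ and $q_1$ has $\gamma(q)=\varepsilon$. By convexity,

$$(\pi+\psi)(q)=(k+\psi)(q)-\varepsilon\le0.$$

This proves the first assertion.

Finally, apply the Brøndsted–Rockafellar theorem to $f^*$ on $X^*$. Together with (3), it shows that a point with $\gamma\le\varepsilon$ lies within $2\sqrt\varepsilon$ of $\mathcal G(\widetilde{\partial f})$. The second assertion follows from Remark 2.1. □

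## 4. Two skew kernels

A *mean* on a set $I$ is a positive linear functional of norm one on $\ell^\infty(I)$. We write it as the integral with respect to a finitely additive probability $\mu$. A *skew kernel* is a bounded function $\kappa:I\times I\to\mathbb R$ with $\kappa(i,j)=-\kappa(j,i)$. Put

$$\kappa(i,\mu)=\int\kappa(i,j)\,d\mu(j),\qquad\operatorname{reg}(\mu)=\sup_{i\in I}\kappa(i,\mu)-\int\kappa(i,\mu)\,d\mu(i)\ge0.$$

In the symmetric game with payoff $\kappa$, the regret $\operatorname{reg}(\mu)$ vanishes when $\mu$ is concentrated on nearly best responses to itself. This is an equilibrium condition in the spirit of Milchtaich [11].

Both kernels below build on the matrix $\operatorname{sgn}(n-m)$, which underlies Wald's game of naming the larger integer as well as Gossez's operator [5]. In the first kernel, this structure drives the mass to infinity, where Theorem 2.2 prevents an equilibrium. We recall a similar use of Lipschitz maps against finitely additive means in work on the amenability problem for Thompson's group.

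**Lemma 4.1.** *There are a countable set $\Xi$ and bounded maps $\alpha,\beta:\Xi\to\ell^1(\{0,1,\dots\})$, with $\alpha_0\equiv1$, having the following property. If $A(\xi,\zeta)=\sum_k\beta_k(\xi)\alpha_k(\zeta)$, then the skew kernel*

$$\kappa\big((\xi,n),(\zeta,m)\big)=A(\xi,\zeta)1_{n\le m}-A(\zeta,\xi)1_{m\le n}$$

*on $\Xi\times\mathbb N$ satisfies $\inf_\mu\operatorname{reg}(\mu)>0$.*

**Proof.** The set $C=\{\xi\in\ell^2:\sum_{k\ge1}|\xi_k|\le1\}$ is bounded, closed, convex and not compact in $\ell^2$. By Theorem 2.2 there are $\delta>0$ and a map $\Phi:C\to C$, with some Lipschitz constant $L$, such that $\|\Phi\xi-\xi\|_2\ge\delta$ on $C$. Let $\Xi$ be a countable dense subset of $C$, and put

$$\alpha(\xi)=(1,\Phi\xi),\qquad\beta(\xi)=(-2-\|\xi\|_2^2,\ 2\xi).$$

Then

$$A(\xi,\zeta)=2(\xi|\Phi\zeta)-\|\xi\|_2^2-2\in[-5,-1].$$

Let $\mu$ be a mean. Write $\varepsilon=\operatorname{reg}(\mu)$, $w_n=\mu(\Xi\times\{n\})$ and $w=\sum_nw_n$. For $n<n'$,

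$$\begin{aligned}\kappa\big((\xi,n'),(\zeta,m)\big)-\kappa\big((\xi,n),(\zeta,m)\big)&=-A(\xi,\zeta)1_{n\le m<n'}-A(\zeta,\xi)1_{n<m\le n'}\\&\ge1_{n\le m<n'}.\end{aligned}$$

Hence $\sup\kappa(\cdot,\mu)-\kappa((\xi,n),\mu)\ge\sum_{m\ge n}w_m$. Integrating over finitely many levels and letting their number grow, we get

$$\varepsilon\ge\sum_nw_n\sum_{m\ge n}w_m\ge\tfrac12w^2.\tag{10}$$

Let $\bar\zeta=\int\Phi\zeta\,d\mu(\zeta,m)$, the integral being taken in the weak sense. It belongs to $C$, because $C$ is closed and convex. The difference $\kappa((\xi,n),(\zeta,m))-A(\xi,\zeta)$ lies between $0$ and $10\cdot1_{m\le n}$. Therefore

$$0\le\kappa((\xi,n),\mu)-\big(\|\bar\zeta\|_2^2-2-\|\xi-\bar\zeta\|_2^2\big)\le10w.$$

Since $\Xi$ is dense in $C$, it follows that $\int\|\xi-\bar\zeta\|_2^2\,d\mu(\xi,n)\le\varepsilon+10w$. By the Cauchy–Schwarz inequality and (10),

$$\delta\le\|\Phi\bar\zeta-\bar\zeta\|_2\le\int\|\Phi\bar\zeta-\Phi\xi\|_2\,d\mu(\xi,n)\le L\big(\varepsilon+10\sqrt{2\varepsilon}\big)^{1/2}.$$

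This bounds $\varepsilon$ away from zero, independently of $\mu$. □

The second kernel is defined on the union of two disjoint sequences $W=\{W_n\}_{n\ge1}$ and $P=\{P_n\}_{n\ge1}$. Put

$$g(n)=\frac1{10}\Big(\frac1n-\frac1{n^2}\Big),\qquad h(n)=\frac1{10}\Big(\frac3n+\frac1{n^2}\Big),$$

and

$$\begin{aligned}\kappa(W_n,W_m)&=\operatorname{sgn}(n-m),\\ \kappa(P_n,P_m)&=g(n)-g(m),\\ \kappa(W_n,P_m)&=-\kappa(P_m,W_n)=1_{m\le n}-\tfrac12+h(m).\end{aligned}\tag{11}$$

**Lemma 4.2.** *For the kernel (11), $\operatorname{reg}(\mu)>0$ for every mean $\mu$.*

**Proof.** Suppose that $\operatorname{reg}(\mu)=0$. Then a set is $\mu$-null whenever the supremum of $\kappa(\cdot,\mu)$ over it is smaller than the overall supremum. Since

$$\kappa(W_{n+1},\mu)-\kappa(W_n,\mu)\ge\mu\{W_n\},$$

it follows that $\mu\{W_n\}=0$ for all $n$.

Put $t=\mu(W)$ and $w=\sum_n\mu\{P_n\}$. Let $s_W$ and $s_P$ be the suprema of $\kappa(\cdot,\mu)$ over $W$ and $P$. Then

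$$s_W=w-\frac{1+t}2+\int_Ph\,d\mu,\qquad\kappa(P_n,\mu)=-\frac t2-\int_Pg\,d\mu+\chi(n),$$

where $\chi(n)=\frac1{10}\big(\frac{1-4t}n-\frac1{n^2}\big)$. As $0\le g+h\le\frac25$ and $0\le\sup\chi\le\frac1{40}$,

$$w-\tfrac{21}{40}\le s_W-s_P\le w-\tfrac1{10}.$$

If $t<\frac14$, then $\sup\chi>0=\lim\chi$. So a tail of $P$ is null and $w=1-t>\frac34$. Hence $s_W>s_P$, which forces $t=1$.

If $t\ge\frac14$, then $\chi(n)<0=\sup\chi$ for all $n$, so $w=0$. Hence $s_W<s_P$, which forces $t=0$.

Both cases are contradictory. □

## 5. The counterexamples

We first show how a skew kernel produces a norm and an antimonotone set.

**Lemma 5.1.** *Let $\kappa$ be a skew kernel on $I$. Suppose that a bounded family $p_i=(x_i,b_i)\in Z_0$ and a functional $e^*\in X^*$ satisfy*

$$\langle x_i,e^*\rangle=1,\qquad\langle x_i,b_j\rangle=\kappa(i,j)\qquad(i,j\in I).$$

*Let $N_0\subseteq Z_0$ be a linear subspace that contains all the $p_i$ and on which $\pi$ vanishes, for instance their linear span.*

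*(a) If $\inf_\mu\operatorname{reg}(\mu)>0$, there are an antimonotone set $N$ and an equivalent norm on $X$ for which $\widetilde N$ and $\mathcal G(\widetilde J)$ are at positive distance.*

*(b) Suppose that $\operatorname{reg}(\mu)>0$ for all $\mu$, and that $\pi(z,a)\le C_0\|z\|^2$ on $N_0^\perp$ for some $C_0>0$. Then there are an antimonotone set $N$ and an equivalent norm on $X$ for which $\widetilde N\cap\mathcal G(\widetilde J)=\emptyset$.*

**Proof.** Multiplying all second coordinates by a positive constant, we may assume that $|\kappa|\le\frac14$. Put

$$N=\{(x,b+te^*):(x,b)\in N_0,\ \langle x,e^*\rangle=1,\ t\in\mathbb R\}.$$

The form $\pi$ vanishes on $N-N$, so $N$ is antimonotone. If $q=(z,a)\in\widetilde N$, then

$$\pi(q)-[q,p]-t(\langle z,e^*\rangle-1)\le0$$

for all real $t$ and all $p=(x,b)\in N_0$ with $\langle x,e^*\rangle=1$. Thus $\langle z,e^*\rangle=1$. Also, $[q,\cdot]$ is bounded below on this affine hyperplane of $N_0$, so it equals a constant $c$ there. We obtain

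$$\langle z,e^*\rangle=1,\qquad\pi(q)\le c,\qquad(z,a-ce^*)\in N_0^\perp,\qquad\langle x_i,a\rangle=c-\langle z,b_i\rangle.\tag{12}$$

Let $B$ bound the norms of $e^*$, the $x_i$ and the $b_i$. For $0<\eta\le1/(4B)$, define

$$|a|=\max\Big\{\sup_i|\langle x_i,a\rangle|,\ \eta\|a\|\Big\}\qquad(a\in X^*).$$

This equivalent norm is weak* lower semicontinuous, so it is dual to an equivalent norm on $X$. Let $J$ be the duality mapping of the latter. Note that $|e^*|=1$ and $|b_i|\le\frac14$.

For a mean $\mu$, let $z_\mu\in X^{**}$ and $b_\mu\in X^*$ be the weak* barycenters of $(x_i)$ and $(b_i)$. The points $z_\mu$ form a weak* compact convex set $Q$. By the bipolar theorem, the new unit ball of $X^{**}$ is

$$\operatorname{conv}\big(Q\cup(-Q)\cup\{z:\|z\|\le\eta\}\big).\tag{13}$$

Suppose that $q_n\in\mathcal G(\widetilde J)$, $q_n'\in\widetilde N$ and $q_n-q_n'\to0$. These sequences are bounded, because $\pi$ grows quadratically on $\mathcal G(\widetilde J)$, while $\pi(q_n')\le[q_n',p_i]$. Dropping the index $n$, write $q_n=(z,a)$ and $\rho=|z|=|a|$. Applying (12) to $q_n'$ gives

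$$\langle z,e^*\rangle=1+o(1),\qquad c\ge\rho^2-o(1),\qquad\langle x_i,a\rangle=c-\langle z,b_i\rangle+o(1),\tag{14}$$

uniformly in $i$. Hence $\rho\ge1-o(1)$ and

$$\rho\ge\langle x_i,a\rangle\ge\rho^2-\rho/4-o(1).$$

For large $n$ we therefore have $\frac12\le\rho\le2$ and $\inf_i\langle x_i,a\rangle>0$.

By (13), $z/\rho$ is a convex combination of three points, one from each of the three sets. Each point with positive weight must take the value $\rho$ at $a$. This excludes $-Q$, so

$$z=\lambda z_\mu+\tau\eta z',\qquad\lambda,\tau\ge0,\quad\lambda+\tau=\rho,\quad\|z'\|\le1.$$

Evaluation at $e^*$ gives $\lambda\ge\frac13$ for large $n$. Consequently,

$$\int\langle x_i,a\rangle\,d\mu(i)=\rho\ge\sup_i\langle x_i,a\rangle.$$

Since $\langle z_\mu,b_i\rangle=-\kappa(i,\mu)$, the last relation in (14) reads

$$\langle x_i,a\rangle=c+\lambda\kappa(i,\mu)-\tau\eta\langle z',b_i\rangle+o(1).$$

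It follows that

$$\operatorname{reg}(\mu)\le6B\eta\tau+o(1).\tag{15}$$

(a) As $\tau\le2$, relation (15) is impossible if $12B\eta<\inf_\mu\operatorname{reg}(\mu)$.

(b) Suppose that $(z,a)\in\widetilde N\cap\mathcal G(\widetilde J)$. The argument above applies without error terms. Thus $\rho\ge1$, and (15) gives $\tau>0$, so that $\langle\eta z',a\rangle=\rho$.

Each $p_i$ lies in $N_0^\perp$, and hence so does $(z_\mu,b_\mu)$. By (12),

$$q''=(\tau\eta z',\ a-ce^*-\lambda b_\mu)\in N_0^\perp.$$

Moreover, $0\le c\le\frac54\rho\le3$ and $\lambda\le2$. Therefore

$$\tau(1-5B\eta)\le\pi(q'')\le C_0\tau^2\eta^2\le2C_0\tau\eta^2.$$

This is impossible if $5B\eta+2C_0\eta^2<1$. □

**Theorem 5.2.** *For a Banach space $X$, the following statements are equivalent:*

*(a) $X$ is quasi-reflexive;*

*(b) for every equivalent norm on $X$ and every maximal monotone $S:X\rightrightarrows X^*$,*
$$X\times X^*\subseteq\operatorname{cl}\big(\mathcal G(\widetilde S)+\mathcal G(-\widetilde J)\big);$$

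*(c) for every equivalent norm on $X$ and every maximal monotone $S:X\rightrightarrows X^*$,*
$$(0,0)\in\operatorname{cl}\big(\mathcal G(\widetilde S)+\mathcal G(-\widetilde J)\big).$$

**Proof.** (a) ⟹ (b) Apply Theorem 3.3 to half the square of the given norm.

(b) ⟹ (c) This is immediate.

(c) ⟹ (a) Suppose that $\dim X^{**}/X=\infty$. Split the rows given by Lemma 2.3 into two infinite families $(u_{k,n},v_{k,n})$ and $(u'_{k,n},v'_{k,n})$, each indexed by $k\ge0$. With the notation of Lemma 4.1, put

$$\begin{aligned}x_{(\xi,n)}&=\sum_k\big(\alpha_k(\xi)u_{k,n}+\beta_k(\xi)u'_{k,n}\big),\\ b_{(\zeta,m)}&=\sum_k\big(\alpha_k(\zeta)(v'_{k,1}-v'_{k,m+1})-\beta_k(\zeta)v_{k,m}\big),\end{aligned}$$

and $e^*=v_{0,1}$. The series converge absolutely and define bounded families. By (4), $\langle x_{(\xi,n)},e^*\rangle=1$ and

$$\langle x_{(\xi,n)},b_{(\zeta,m)}\rangle=A(\xi,\zeta)1_{n\le m}-A(\zeta,\xi)1_{m\le n}.$$

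Lemmas 4.1 and 5.1(a), together with Remark 2.1, show that (c) fails. □

On $\ell^1$ the construction takes a simpler form.

**Proposition 5.3.** *On $\ell^1$ with its usual norm, there is a bounded skew linear operator $G:\ell^1\to\ell^\infty$ such that the maximal monotone operator $Sx=\mathbf 1-Gx$ satisfies*

$$(0,0)\notin\operatorname{cl}\big(\mathcal G(\widetilde S)+\mathcal G(-\widetilde J)\big).$$

**Proof.** Scale the kernel of Lemma 4.1 so that $|\kappa|\le\frac14$, and identify its index set with $\mathbb N$. Put $(Gx)_i=\sum_j\kappa(i,j)x_j$. Then $S$ is monotone, continuous and everywhere defined, hence maximal monotone.

The associated antimonotone set is $N=\{(x,\mathbf 1+Gx):x\in\ell^1\}$. For $(z,a)\in\widetilde N$, the affine function $x\mapsto\langle z-x,a-\mathbf 1-Gx\rangle$ is bounded above, hence constant. This means that $a_i=1-\langle z,\kappa(\cdot,i)\rangle$ for all $i$.

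Now let $(z,a)\in\mathcal G(\widetilde J)$ be at distance less than $\varepsilon\le\frac18$ from $\widetilde N$, and put $\rho=\|z\|=\|a\|$. Then

$$|a_i-1+\langle z,\kappa(\cdot,i)\rangle|\le\varepsilon\qquad\forall i.$$

This gives $\rho\le\frac32$, and then $a_i\ge\frac12$ for all $i$. Since $\langle z,a\rangle=\|z\|\|a\|$, we get $z=\rho\mu$ for a mean $\mu$ with $\int a\,d\mu=\sup_ia_i$. Therefore $\rho\operatorname{reg}(\mu)\le2\varepsilon$, and so $\operatorname{reg}(\mu)\le4\varepsilon$. For small $\varepsilon$ this contradicts Lemma 4.1. □

Our last result shows that the closure in Theorem 3.3 is needed.

**Theorem 5.4.** *Let $X$ be a Banach space with $\dim X^{**}/X\ge2$. There are an equivalent norm on $X$ and a maximal monotone operator $S:X\rightrightarrows X^*$ such that*

$$(0,0)\notin\mathcal G(\widetilde S)+\mathcal G(-\widetilde J).$$

*Equivalently, no $(x^{**},x^*)\in\mathcal G(\widetilde S)$ satisfies $-x^{**}\in J_{X^*}(x^*)$.*

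**Proof.** By Theorem 5.2 we may assume that $X^{**}/X$ is finite-dimensional. Apply Lemma 2.3 with $K=\{0,1\}$, and denote the two rows by $(u_n,v_n)$ and $(u_n',v_n')$. Let $Y_0$ be the linear span of the $u_n$ and $u_n'$, and $Y$ its closure.

The sequences $g$ and $h-\frac12$ in (11) have bounded variation. Absolutely convergent series in the $v_m'$ therefore give $g^\sharp,h^\sharp\in X^*$ that vanish on all the $u_n$ and satisfy

$$\langle u_n',g^\sharp\rangle=g(n),\qquad\langle u_n',h^\sharp\rangle=h(n)-\tfrac12.$$

Define linear maps $G_0:Y_0\to X^*$ and $G_1:X\to X^*$ by

$$G_0u_m=v_m+v_{m+1}-v_1+v'_{m+1}-v'_1,\qquad G_0u_m'=v_m,$$

$$G_1x=\langle x,h^\sharp\rangle v_1-\langle x,v_1\rangle h^\sharp+\langle x,v_1'\rangle g^\sharp-\langle x,g^\sharp\rangle v_1'.$$

Both maps are skew, and $G_1$ is bounded. Put $G=G_0+G_1$ on $Y_0$, and

$$x_{W_n}=u_n,\qquad x_{P_n}=u_n',\qquad b_i=Gx_i,\qquad e^*=v_1+v_1'.$$

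These families are bounded. By (4), $\langle x_i,e^*\rangle=1$ and $\langle x_i,b_j\rangle$ is the kernel (11).

Let $N_1=\{(y,Gy+a):y\in Y_0,\ a\in X^*,\ a|_Y=0\}$ and

$$N_0=N_1^\perp\cap Z_0=\{(x,a)\in Y\times X^*:\langle y,a\rangle+\langle x,Gy\rangle=0\ \ \forall y\in Y_0\}.$$

Since $G$ is skew, $N_1\subseteq N_0$. We claim that $\pi$ vanishes on $N_0$. For $(x,a)\in N_0$,

$$\langle x,a\rangle=\lim_n\langle\Pi_nx,a\rangle=-\lim_n\langle x-\Pi_nx,G\Pi_nx\rangle.$$

The contribution of $G_1$ tends to zero, because $G_1$ is bounded. As for $G_0$, the vector $x-\Pi_nx$ is annihilated by $v_m$ and $v_m'$ for $m\le n$. Also, $\Pi_nx$ is a combination of the $u_m,u_m'$ with $m\le n$, in which $u_n$ has the coefficient $\langle x,v_n\rangle$. Hence

$$\langle x-\Pi_nx,G_0\Pi_nx\rangle=\langle x,v_n\rangle\langle x,v_{n+1}+v'_{n+1}\rangle\to0,$$

and the claim follows.

Consequently,

$$N_0\subseteq N_0^\perp\cap Z_0\subseteq N_1^\perp\cap Z_0=N_0.$$

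So the restriction of $\theta$ to $N_0^\perp$ has kernel $N_0$. Moreover, $\pi(q+p)=\pi(q)$ for $q\in N_0^\perp$ and $p\in N_0$. On $N_0^\perp$, therefore, $\pi(q)$ is a quadratic form in the finite-dimensional variable $\theta q$. This gives $\pi(z,a)\le C_0\|z\|^2$ on $N_0^\perp$ for some $C_0>0$.

Lemmas 4.2 and 5.1(b), together with Remark 2.1, complete the proof. □

**Remark 5.5.** (a) For every equivalent norm, $J$ is of type (D) and has a finite-valued Fitzpatrick function. The pairs $(S,J)$ constructed in this section thus satisfy the domain condition of [12, Corollary 3.4]. Type (D) for $S$ is the only hypothesis that they lack.

(b) Apart from Proposition 5.3, the counterexamples use a renorming, and we make no claim for a prescribed norm.

(c) When $\dim X^{**}/X=1$, as for the James space, Theorem 3.3 gives (2) for all monotone operators. Whether (1) also holds for all of them is left open.
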